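\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\V}{\bm{V}}
\newcommand{\F}{\bm{F}}
\newcommand{\ths}{\bm{\theta}^*}
\newcommand{\thh}{\hat{\bm{\theta}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}

\title{Budgeted Coordinate Elimination for Linear Bandits:\\ Minimax Regret at Constant Cost per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

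\begin{document}
\maketitle

\begin{abstract}
We study the regret caused by a limit on per-round computation in linear bandits with $N$ fixed arms of rank $r\le d$. The Coordinate Basis Linear Bandit (CBL) algorithm splits the arms into $K$ clusters of rank at most $l$ and has regret $\tO(l\sqrt{KT})$, which is $\tO(\sqrt{lNT})$ for generic arms. We propose Budgeted Coordinate Elimination (BCE). For any $B\ge1$, it performs $O(B)$ operations in every round after a one-time warm-up, and its expected regret is
\[
O\Big(\sqrt{rT\min\{r,\ln(eN/r)\}}\Big)+\tO\Big(\min\big\{\sqrt{NT/B},\,N\sqrt r/B\big\}+r^2\Big).
\]
The first term is the minimax rate, including its logarithm. The term $N\sqrt r/B$ is smaller by a factor $\sqrt r$ than the number of rounds needed to read the arms once. For $T\ge d^3$ we prove that the whole trade-off is optimal, up to logarithms, among learners that store a separate record for each arm. A clustered variant improves the CBL bound by a factor $\sqrt l$, up to logarithms, at every horizon.
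\end{abstract}

\section{Introduction}
In a stochastic linear bandit, a learner repeatedly pulls one of $N$ arms with known features in $\mathbb{R}^d$ and observes a noisy linear reward. The features allow regret $\tO(\sqrt{dT})$ in place of the $\sqrt{NT}$ of an unstructured bandit. Using them takes time: a least-squares update costs $O(d^2)$ operations, and one pass over the arms costs $Nd$. A system with a deadline in every round may be unable to afford either.

Sketching makes the update cheaper, but a sketch of fixed size can lead to linear regret. \citet{CBL} avoid this failure with CBL, which runs exact regression separately in $K$ clusters of rank at most $l$. Their main theorem gives regret $\tO(l\sqrt{KT})$ with updates of cost $O(l^2)$. Since the clusters share no observations, the saving is paid for in the coefficient of $\sqrt T$. An additive price is possible if the learner inspects only a few arms per round \citep{Tong}. With $B$ operations per round, however, inspecting all arms takes at least $Nd/B$ rounds, and this quantity enters the regret bound.

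We show that the learner can keep the optimal coefficient of $\sqrt T$ and pay much less than the cost of one pass. Our contributions are the following.
\begin{itemize}
\item \textbf{Minimax Regret under Any Budget.} BCE attains the bound in the abstract, in expectation and with high probability (Theorem~\ref{thm:main}). For example, with $N=d^2$, $T=d^4$ and $B=O(1)$, its regret is the optimal $\tO(d^{5/2})$. The bounds of Section~\ref{sec:limits} give $d^3$ at best for this budget.
\item \textbf{Improvement at Every Horizon.} On the clusters of CBL, and at no greater cost per round, our elimination routine has regret $\tO(\sqrt{lKT})$ for all $T$ (Theorem~\ref{thm:cluster}).
\item \textbf{A Matching Lower Bound.} The term $\min\{\sqrt{NT/B},N\sqrt d/B\}$ is necessary for learners that encode each arm separately (Theorem~\ref{thm:lower}). No complexity conjecture is used. For such learners and $T\ge d^3$, the budget needed for regret $\tO(\sqrt{dT})$ is $\widetilde\Theta(1+N/\sqrt T)$, which does not depend on $d$.
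\end{itemize}

\section{Related Work}
\textbf{Linear Bandits.}
OFUL has regret $\tO(d\sqrt T)$ \citep{OFUL}. For finitely many arms, phased elimination with $G$-optimal designs gives $\tO(\sqrt{dT})$ \citep{LS}, and $O(\log\log T)$ batches suffice \citep{YuOh}. The rate $\sqrt{dT\ln(eN/d)}$ is the one-context case of a result of \citet{Ito}, who also proves lower bounds for the contextual problem. Recently, \citet{Wang} obtained $O(d\sqrt T)$ by elimination, and \citet{Gopalan} obtained it with one linear optimization per round. Our leading term is the smaller of these two known rates. What is new is attaining it under an arbitrary worst-case budget, and determining the price of that budget. Our confidence levels loosen in later phases, as in \citet{AO} and \citet{Wang}, and we use the median elimination of \citet{EMM}.

\textbf{Sketching and Sublinear-Time Bandits.}
SOFUL \citep{SOFUL} and CBSCFD \citep{CBSCFD} sketch the covariance matrix, and their regret depends on its spectral tail. DBSLinUCB \citep{DBS} removes this dependence by letting the sketch grow. \citet{Jun} and \citet{Yang22} accelerate the search over arms by hashing, and \citet{Tong} maintain a small candidate set. We borrow $\ell_2$ sampling of inner products from the sublinear optimization algorithms of \citet{CHW}, and we compute designs by the iteration of \citet{CCLY}. Our lower bound rests on a communication inequality of \citet{HLPS}.

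\section{Problem Setting}
\subsection{Notation and Definition}
We write $\bm A^+$ for the pseudo-inverse and $\|\x\|_{\bm A}^2=\x^\top\bm A\x$. The letters $C,c$ denote positive absolute constants. The horizon $T$ and the confidence level $\delta\in(0,1)$ are known. Put
\[
\iota=\ln(16NT/\delta),\qquad \Lambda(n,r)=\min\{r,\ln(en/r)\}.
\]
The notation $\tO$ hides a fixed power of $\iota$.

\subsection{Stochastic Linear Bandits}
The arm set $\cA=\{\x^1,\dots,\x^N\}\subset\mathbb{R}^d$ has rank $r\ge1$, and repeated vectors are allowed. In round $t$ the learner pulls $\x_t$ and observes $\mu(\x_t)+\eta_t$, where $\mu(\x)=\langle\x,\ths\rangle$. The gap of $\x$ is $\max_{\cA}\mu-\mu(\x)$, and $Regret(T)$ is the sum of the gaps of $\x_1,\dots,\x_T$.
\begin{assumption}
Given the past and $\x_t$, the noise satisfies $\E e^{\lambda\eta_t}\le e^{\lambda^2R^2/2}$ for all $\lambda$, where $0<R\le1$.
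\end{assumption}
\begin{assumption}
The parameter and all arms have Euclidean norm at most $1$.
\end{assumption}
These are the assumptions of \citet{CBL} after rescaling. For general $R$, $\|\x\|\le L$ and $\|\ths\|\le S$, multiply the terms of our upper bounds that do not contain $R$ by $\max\{R,LS\}$.

\subsection{Computation Efficiency}
We count unit-cost operations on real numbers, including memory accesses and random draws. A learner may preprocess $\cA$ in a warm-up. It has \emph{budget} $B\in\mathbb{N}$ if afterwards it performs $O(B)$ operations in every round of every execution. We use three standard facts.
\begin{enumerate}
\item[(F1)] Multiplying $k\times k$ matrices and solving consistent $k\times k$ systems take $O(k^{5/2})$ operations \citep{CW,IMH}.
\item[(F2)] Let $\bm A$ be an $n\times k$ matrix with rows $\bm a_i$ and leverage scores $\tau_i=\bm a_i^\top(\bm A^\top\bm A)^+\bm a_i$. These satisfy $\tau_i\le1$ and $\sum_i\tau_i\le k$. Estimates in $[\tau_i,2\tau_i]$ for all $i$ can be found with probability $2/3$ in $(nk+k^{5/2})\,\mathrm{polylog}(nk)$ operations \citep{CLMMPS}. Medians of independent runs reduce the failure probability exponentially.
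\item[(F3)] Consider a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $a$. If its mean is $\bm I$, it dominates $\bm I/2$ with probability at least $1-ke^{-1/(8a)}$ \citep{Tropp}.
\end{enumerate}

\subsection{Designs with Bounded Weights}
Let $\cS\subset\mathbb{R}^{\bar r}$ contain at most $\bar n$ arms, where $\bar r\le\bar n\le N$. For $w:\cS\to[0,1]$ put $\V(w)=\sum_{\x}w(\x)\x\x^\top$. We call $w$ a \emph{design} if
\[
\sum_{\x}w(\x)\le4\bar r,\qquad|\mathrm{supp}\,w|\le192\,\bar r\iota,\qquad \x\x^\top\preceq4\V(w)\quad\text{for all }\x\in\cS.
\]
\begin{lemma}[after \citealp{CCLY}]\label{lem:design}
A design can be computed in $\tO(\bar n\bar r+\bar r^{5/2})$ operations with failure probability at most $e^{-2\iota}$.
\end{lemma}
\begin{proof}
Discard zero vectors, and let $n\ge1$ arms remain. Start from $w_0\equiv1/n$. Given $w_t$, use (F2) to find $w_{t+1}(\x)\in[\tau,\min\{1,2\tau\}]$, where $\tau=w_t(\x)\x^\top\V(w_t)^+\x$. Let $\bar w$ be the average of $w_0,\dots,w_{M-1}$, with $M=\lceil\log_2(2n)\rceil$. Then $\bar w\le1$ and $\sum\bar w\le2\bar r$.

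On positive weights, $1/(\x^\top\V(w)^+\x)=\min\{\bm v^\top\V(w)\bm v:\langle\bm v,\x\rangle=1\}$ is concave in $w$. Hence $\ln\x^\top\V(w)^+\x$ is convex, and
\[
\ln\x^\top\V(\bar w)^+\x\le\frac1M\sum_{t<M}\ln\frac{w_{t+1}(\x)}{w_t(\x)}\le\frac{\ln n}M\le\ln2 .
\]
Keep each $\x$ independently with probability $p_{\x}=\min\{1,48\iota\bar w(\x)\}$, and give it weight $w(\x)=\bar w(\x)/p_{\x}\in[1/(48\iota),1]$. After whitening by $\V(\bar w)$ on its range, every random summand of $\V(w)$ has norm at most $1/(24\iota)$. The deterministic summands can be split into pieces of that size. By (F3), $\V(w)\succeq\V(\bar w)/2$ except with probability $\bar re^{-3\iota}\le e^{-2\iota}/16$. By the scalar Chernoff bound, $\sum w\le4\bar r$ except with probability $e^{-32\iota}$, and this implies the support bound. Finally, $O(\iota)$ runs per call make the total failure probability of (F2) at most $e^{-3\iota}$.
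\end{proof}

\section{Algorithm}
\subsection{Limitations of Existing Approaches}\label{sec:limits}
\textbf{CBL \citep{CBL}.} Arms in general position give $K=\lceil N/l\rceil$, so the bound $\tO(\sqrt{lNT})$ is no better than that of an unstructured bandit. Also, the cost $O(l^2)$ covers the update and the score of one arm. A round scores the whole active cluster, and some cluster has at least $N/K$ arms.

\textbf{Hashing and candidate sets.} At regret $\tO(\sqrt T)$, the per-round cost of \citet{Yang22} is a power of $N$ whose exponent tends to one as $T$ grows. \citet{Tong} obtain regret $\tO(d\sqrt T+N/q)$ by inspecting $q$ new arms per round. An inspection costs at least $d$ operations, so the additive term is at least $Nd/B$.

\textbf{Phased elimination.} Its computation comes in bursts, each of which reads all active arms. One can spread a burst over many rounds. Even with Lemma~\ref{lem:design}, the first burst then lasts at least $Nr/B$ rounds, during which no good arm is known.

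\subsection{Budgeted Coordinate Elimination}
\textbf{Incumbent Strategy.} BCE alternates between scheduled pulls and computational tasks. A scheduled pull only updates a counter and a reward sum. A task is executed at $B$ operations per round. During these \emph{waiting rounds} the learner pulls an \emph{incumbent} arm and discards the reward. We arrange that long tasks begin only when the incumbent is already good.

\textbf{Coordinate Warm-up.} Pass to orthonormal coordinates on the span of $\cA$, so that $\cA\subset\mathbb{R}^r$, and replace $\ths$ by its projection. Compute a design $w$ for $\cA$, put $\V=\V(w)$, and store
\[
\z=\F\x\quad(\x\in\cA),\qquad\text{where }\F^\top\F=\bm I+\V^{-1}.
\]
An estimate $\thh$ is represented by $\bm\psi=\F^{-\top}\thh$, so that $\langle\z,\bm\psi\rangle=\langle\x,\thh\rangle$. The matrix $(\F^\top\F)^{-1}$ is dominated by both $\bm I$ and $\V$. Therefore
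\begin{equation}\label{eq:norms}
\|\z\|^2\le5,\qquad\|\bm\psi\|\le1+\|\thh-\ths\|_{\V}.
\end{equation}
In these coordinates the arms, the parameter and the estimation error are all short, however ill-conditioned $\cA$ is.

\textbf{Screening.} Draw an index $q$ with probability $\psi_q^2/\|\bm\psi\|^2$, and call $X=\|\bm\psi\|^2z_q/\psi_q$ a \emph{probe} of $\x$. If $\bm\psi=0$, set $X=0$. A probe reads one coordinate of the arm and satisfies
\begin{equation}\label{eq:probe}
\E X=\langle\x,\thh\rangle,\qquad\E X^2\le\|\z\|^2\|\bm\psi\|^2.
\end{equation}
Algorithm~\ref{alg:screen} uses probes to improve the incumbent geometrically before it makes a full pass over the arms.

\begin{algorithm}[ht]
\caption{Screen$(\gamma)$, for $r^{-1/2}\le\gamma\le1$}\label{alg:screen}
\begin{algorithmic}[1]
\STATE Pull each $\x$ exactly $\lceil mw(\x)\rceil$ times, where $m=\lceil16\iota/\gamma^2\rceil$.
\STATE With an arbitrary incumbent $\bm b_0$, compute $\bm\psi$ for the least-squares estimate $\thh$.
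\FOR{$i=1,\dots,I=\lceil\log_2(1/\gamma)\rceil$}
\STATE Put $\alpha_i=2^{-i}$. Score each arm by the median of $\lceil16\iota\rceil$ averages, each of $\lceil80r\gamma^2/\alpha_i^2\rceil$ independent probes.
\STATE Make an arm $\bm b_i$ of largest score the incumbent.
\ENDFOR
\STATE Compute all $\langle\z,\bm\psi\rangle$ exactly. Return the set $\cS_1$ of arms within $2\gamma$ of the maximum.
\end{algorithmic}
\end{algorithm}

\textbf{Confidence Bounds.} A union bound over arms would cost $\ln N$. To obtain $\ln(eN/r)$, we control only the root mean square of the $r$ largest errors.
\begin{lemma}\label{lem:est}
Let $w$ be a design for $\cS$, let $m\in\mathbb{N}$, and put $\sigma^2=4R^2/m$. Pull each $\x$ exactly $\lceil mw(\x)\rceil$ times and let $\thh$ be a least-squares solution. Put $\err(\x)=\langle\x,\thh-\ths\rangle$. Let $\xi^2$ be the average of the $\bar r$ largest values of $\err(\x)^2$, after padding the list with zeros to length $\bar n$. Then each $\err(\x)$ is $\sigma$-sub-Gaussian, and
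\[
\E\exp\big(\|\thh-\ths\|_{\V(w)}^2/\sigma^2\big)\le2^{\bar r/2},\qquad\E\exp\big(\xi^2/(4\sigma^2)\big)\le e^{\Lambda(\bar n,\bar r)}.
\]
\end{lemma}
\begin{proof}
Let $\bm A\succeq m\V(w)$ be the Gram matrix of the pulls, and put $\bm\zeta=\bm A^{1/2}(\thh-\ths)=(\bm A^+)^{1/2}\sum_s\x_s\eta_s$. Iterated conditioning gives $\E e^{\langle\bm v,\bm\zeta\rangle}\le e^{R^2\|\bm v\|^2/2}$ for every fixed $\bm v$. Since $\x\x^\top\preceq4\bm A/m$, the first claim follows. For a standard Gaussian vector $\bm g$,
\[
\E e^{\|\bm\zeta\|^2/(4R^2)}=\E e^{\langle\bm g,\bm\zeta\rangle/(\sqrt2R)}\le\E e^{\|\bm g\|^2/4}=2^{\bar r/2}.
\]
This proves the second claim. As $\xi^2\le4\|\thh-\ths\|_{\V(w)}^2$, it also bounds the last expectation in the lemma by $e^{\bar r}$. The same computation in one dimension gives $\E e^{\err(\x)^2/(4\sigma^2)}\le\sqrt2$. By Jensen's inequality, $e^{\xi^2/(4\sigma^2)}\le\bar r^{-1}\sum e^{\err(\x)^2/(4\sigma^2)}$, summed over the padded list. The right side has mean at most $\sqrt2\,\bar n/\bar r$.
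\end{proof}

\textbf{Tournament.} A few estimates may now be far too large, so their maximum is an unsafe elimination threshold. We obtain the threshold by pulling a shortlist directly. Tournament$(\cQ,\eps,u)$ runs stages $i=1,2,\dots$ while more than one arm of $\cQ$ remains. Stage $i$ pulls each remaining arm
\[
m_i'=\lceil8R^2(u+i+2)/\beta_i^2\rceil\text{ times},\qquad\beta_i=(\eps/20)(9/10)^{i-1},
\]
and keeps the half with the largest stage averages, rounded up. The last arm $\bm a$ is pulled $\lceil8R^2(u+2)/\eps^2\rceil$ more times, with average $v$. The output is $(\bm a,v)$.
\begin{lemma}\label{lem:tour}
Let $|\cQ|\le D$ and $u\ge1$, and put $\chi=\max_{\cQ}\mu-\mu(\bm a)+|v-\mu(\bm a)|$. Then $\PP(\chi>s\eps)\le e^{-s^2u}$ for all $s\ge1$. The vector $\pi$ of pull counts satisfies $\|\pi\|_2\le C\sqrt D\,(1+R^2u/\eps^2)$.
\end{lemma}
\begin{proof}
Suppose the best remaining mean drops by more than $s\beta_i$ in stage $i$. Then either the best arm was underestimated by more than $s\beta_i/2$, or at least half of the arms were overestimated by that much. Each single deviation has probability at most $p_i=e^{-s^2(u+i+2)}$. By Markov's inequality, the drop has probability at most $3p_i$. Also $\PP(|v-\mu(\bm a)|>s\eps/2)\le2e^{-s^2(u+2)}$. The first claim follows because $\sum_i\beta_i\le\eps/2$ and $3\sum_ie^{-i-2}+2e^{-2}<1$.

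Stage $i$ has at most $4D2^{-i}$ arms, so its count vector has norm at most $2\sqrt D\,2^{-i/2}m_i'$. Since $100/81<\sqrt2$, the triangle inequality gives the second claim.
\end{proof}

\textbf{Elimination.} We state the routine for any partition $\mathcal P=\{\cC_1,\dots,\cC_K\}$ of $\cA$. Cluster $k$ has $n_k$ arms, stored in $r_k=\max\{1,\mathrm{rank}\,\cC_k\}$ coordinates. Designs and least-squares predictions do not depend on the choice of basis. Put $\Lambda_k=\Lambda(n_k,r_k)$ and
\[
D=\sum_kr_k,\qquad H=\sum_kr_k\big(\Lambda_k+\ln(1/\delta)\big),\qquad W=\sum_k\big(n_kr_k+r_k^{5/2}\big).
\]

\begin{algorithm}[ht]
\caption{Eliminate$(\cS_1,\Delta,\mathcal P)$}\label{alg:elim}
\begin{algorithmic}[1]
\STATE Put $\eps_j=2^{-j}\Delta$. Let $J$ be the largest $j\ge0$ with $\eps_j\ge R\sqrt{H/T}$, or $0$ if there is none.
\STATE Make any $\bm a_0\in\cS_1$ the incumbent.
\FOR{$j=1,\dots,J$}
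\STATE Put $u_j=3+\ln(1/\delta)+J-j$ and $m_{j,k}=\lceil16R^2(\Lambda_k+u_j)/\eps_j^2\rceil$.
\STATE Compute a design $w_{j,k}$ for each $\cS_j\cap\cC_k$.
\STATE For every $k$, pull each $\x\in\cS_j\cap\cC_k$ exactly $\lceil m_{j,k}w_{j,k}(\x)\rceil$ times.
\STATE From these pulls, compute least-squares predictions $\hat\mu_j$ on each $\cS_j\cap\cC_k$.
\STATE Form $\cQ_j$ from the $r_k$ arms of largest $\hat\mu_j$ in each $\cS_j\cap\cC_k$, or all of them if there are fewer.
\STATE $(\bm a_j,v_j)\gets\text{Tournament}(\cQ_j,\eps_j,u_j)$.
\STATE $\cS_{j+1}\gets\{\x\in\cS_j:\hat\mu_j(\x)\ge v_j-2\eps_j\}\cup\{\bm a_j\}$. Make $\bm a_j$ the incumbent.
\ENDFOR
\STATE Pull $\bm a_J$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

BCE performs the warm-up, obtains $\cS_1$ from Screen$(\gamma)$, and runs Eliminate$(\cS_1,4\gamma,\{\cA\})$ until round $T$. Its parameter is
\[
\gamma=\kappa^{-1/2},\qquad\kappa=\min\Big\{r,\ \max\Big\{1,\big((N+r^{3/2})/B\big)^{2/3}\Big\}\Big\}.
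\]

\section{Theoretical Results}
\subsection{Regret Analysis}
\begin{theorem}\label{thm:main}
For every arm set and all $B,T\ge1$, BCE has budget $B$ after a warm-up of $\tO(Ndr)$ operations. With probability at least $1-\delta$,
\[
Regret(T)\le CR\sqrt{rT\big(\Lambda(N,r)+\ln(1/\delta)\big)}+\tO\left(\min\left\{\sqrt{\frac{NT}B},\frac{N\sqrt r}B\right\}+r\kappa\right),
\]
where $r\kappa\le r^2$. The same bound holds for the expected regret, for which one may take $\delta=1/2$.
\end{theorem}

The number of clusters does not appear, and the budget does not affect the leading term. At the nominal budget $B=l^2$ of CBL, the bound is $\tO(\sqrt{rT}+\sqrt{NT}/l+r^2)$, compared with the worst-case $\tO(\sqrt{lNT})$ of \citet{CBL}. The term $r\kappa$ can dominate at short horizons, which the next theorem covers.

\begin{theorem}\label{thm:cluster}
For every partition $\mathcal P$ and budget $B$, the regret of Eliminate$(\cA,2,\mathcal P)$ is at most $CR\sqrt{HT}+\tO(D+W/B)$, with probability at least $1-\delta$ and in expectation. In particular, for $K$ clusters of rank at most $l$ and $B=\lceil N/K+l^{3/2}\rceil$, the regret is $\tO(\sqrt{lKT})$ for every $T$.
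\end{theorem}

If $l$ is the largest cluster rank, the worst-case round of CBL costs $\Omega(N/K+l^2)$. Theorem~\ref{thm:cluster} therefore gains a factor $\sqrt l$, up to logarithms, at no greater cost. Both theorems follow from the next two lemmas. We use the operation counts of Section~\ref{sec:comp}.

\begin{lemma}\label{lem:elim}
Suppose that $\cS_1$ contains an optimal arm and that all its gaps are at most $\Delta$. Run Algorithm~\ref{alg:elim} with every failed design replaced by a valid one. With probability at least $1-\delta/2$, and in expectation, its regret over $T$ rounds is at most $CR\sqrt{HT}+\tO(\Delta(D+W/B))$.
\end{lemma}
\begin{proof}
We always have $\eps_J<2R\sqrt{H/T}$, which settles the case $J=0$. Let $J\ge1$, and let all phases run to completion, even beyond round $T$.

\emph{Step 1: errors in one phase.} Let $\x_j^*$ be a best arm of $\cS_j$, with mean $\mu_j^*$ and cluster $k^*$. Put $\err_j=\hat\mu_j-\mu$. Let $\xi_{j,k}$ and $\chi_j$ be the variables of Lemmas~\ref{lem:est} and~\ref{lem:tour} in phase $j$, and put
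\[
Z_j=\max\{\chi_j,\ \xi_{j,k^*},\ |\err_j(\x_j^*)|\},\qquad G_j=3Z_j+2\eps_j.
\]
In cluster $k$ we have $4\sigma^2\le\eps_j^2/(\Lambda_k+u_j)$. Apply the two lemmas conditionally on the past. With Markov's inequality, they give
\begin{equation}\label{eq:tails}
\E e^{(\Lambda_k+u_j)\xi_{j,k}^2/\eps_j^2}\le e^{\Lambda_k},\qquad\PP(Z_j>s\eps_j)\le3e^{-s^2u_j}\quad(s\ge1).
\end{equation}

\emph{Step 2: the surviving arms.} If $\x_j^*\notin\cQ_j$, then $\cQ_j$ contains $r_{k^*}$ arms of its cluster with predictions at least $\hat\mu_j(\x_j^*)$. One of them has absolute error at most $\xi_{j,k^*}$. So in all cases $\max_{\cQ_j}\mu\ge\mu_j^*-2Z_j$, and hence
\[
\mu(\bm a_j)\ge\mu_j^*-3Z_j,\qquad\mu_j^*-3Z_j\le v_j\le\mu_j^*+Z_j.
\]
Thus $\x_j^*$ survives if $Z_j\le\eps_j$. Since $\bm a_j$ always survives,
\begin{equation}\label{eq:drop}
\Gamma:=\mu_1^*-\mu_{J+1}^*\le\sum_{j=1}^J3Z_j\mathbf 1\{Z_j>\eps_j\}.
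\end{equation}
The bounds on $\mu(\bm a_j)$ and $v_j$ also give
\begin{equation}\label{eq:local}
\mu_j^*-\mu(\bm a_j)\le G_j,\qquad0\le\mu_j^*-\mu(\x)\le G_j+|\err_j(\x)|\quad(\x\in\cS_{j+1}).
\end{equation}
This remains true for $j=0$ if we set $\mu_0^*=\mu_1^*$, $G_0=\Delta$, $\err_0=0$ and $\xi_{0,k}=0$.

\emph{Step 3: the cost of phase $j+1$.} We bound the sum of $\mu_j^*-\mu(\x_t)$ over this phase, for $0\le j<J$.

Let $\pi$ count the design pulls in cluster $k$. Then $\pi(\x)\le m:=m_{j+1,k}$ and $\sum\pi(\x)\le P:=4r_km+192r_k\iota$. Let $a$ be the $r_k$-th largest value of $|\err_j|$ in the padded list for this cluster. Since $a\le\xi_{j,k}$ and $mr_k\le P$,
\[
\sum_{\x}\pi(\x)|\err_j(\x)|\le Pa+m\sum_{\x}(|\err_j(\x)|-a)_+\le Pa+mr_k(\xi_{j,k}-a)\le P\xi_{j,k}.
\]
These pulls therefore cost at most $P(G_j+\xi_{j,k})$.

The shortlist has at most $r_k$ arms from cluster $k$, so $\sum_{\x\in\cQ_{j+1}}\err_j(\x)^2\le\sum_kr_k\xi_{j,k}^2$. By Lemma~\ref{lem:tour} and Cauchy--Schwarz, the tournament pulls cost at most
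\[
C\Big(1+\frac{R^2u_{j+1}}{\eps_{j+1}^2}\Big)\Big(DG_j+\Big(D\sum_kr_k\xi_{j,k}^2\Big)^{1/2}\Big).
\]
The square root is at most $\sum_kr_k(\eps_j+\xi_{j,k}^2/\eps_j)$, and similarly $\xi_{j,k}\le\eps_j+\xi_{j,k}^2/\eps_j$. Finally, the phase has $\tO(1+W/B)$ waiting rounds, each costing at most $G_j$.

\emph{Step 4: summation.} Put $\omega_{j,k}=r_k\big(\iota\eps_j+R^2(\Lambda_k+u_{j+1})/\eps_j\big)$. Every $\mu_j^*$ is within $\Gamma$ of the optimal mean, and $G_j\ge\eps_j$. Step 3 and \eqref{eq:local} give
\begin{equation}\label{eq:total}
Regret(T)\le T(\Gamma+G_J)+C\sum_{j<J}\sum_k\omega_{j,k}\Big(\frac{G_j}{\eps_j}+\frac{\xi_{j,k}^2}{\eps_j^2}\Big)+\tO\Big(1+\frac WB\Big)\sum_{j<J}G_j.
\end{equation}
The weights are deterministic. Since $\eps_J\ge R\sqrt{H/T}$, their sum satisfies
\[
\omega:=\sum_{j<J}\sum_k\omega_{j,k}\le2\Delta D\iota+\frac{CR^2H}{\eps_J}\sum_{i\ge1}(i+1)2^{-i}\le2\Delta D\iota+CR\sqrt{HT}.
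\]
Let $Y=\omega^{-1}\sum\omega_{j,k}\xi_{j,k}^2/\eps_j^2$. By \eqref{eq:tails} and Jensen's inequality, $\E e^{u_J\xi_{j,k}^2/\eps_j^2}\le e^{u_J}$. Convexity gives $\E e^{u_JY}\le e^{u_J}$, so $\E Y\le1$ and $\PP(Y>2)\le e^{-u_J}$.

Outside an event of probability $e^{-u_J}+3\sum_je^{-u_j}<\delta/2$, we have $Y\le2$ and all $Z_j\le\eps_j$. Then $\Gamma=0$ and $G_j\le5\eps_j$, and \eqref{eq:total} gives the claim. For the expectation, integrating \eqref{eq:tails} gives $\E Z_j\mathbf 1\{Z_j>\eps_j\}\le6\eps_je^{-u_j}$. Hence $\E G_j\le8\eps_j$, and \eqref{eq:drop} gives $\E\Gamma\le18\eps_J\sum_{i\ge0}(2/e)^i\le C\eps_J$. Substitute these bounds into \eqref{eq:total}.
\end{proof}

\begin{lemma}\label{lem:screen}
Suppose the warm-up produced a design. Except with probability $4N^2e^{-2\iota}$, Algorithm~\ref{alg:screen} has the following properties. Each $\bm b_i$, $0\le i\le I$, has gap at most $6\alpha_i$, where $\alpha_0=1$. The set $\cS_1$ contains an optimal arm, and all its gaps are at most $4\gamma$.
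\end{lemma}
\begin{proof}
Lemma~\ref{lem:est} applies with $\sigma^2\le\gamma^2/(4\iota)$. Except with probability $(2N+1)e^{-2\iota}$,
\[
\max_{\x\in\cA}|\err(\x)|\le\gamma,\qquad\|\thh-\ths\|_{\V}^2\le\sigma^2(r/2+2\iota)\le r\gamma^2.
\]
The first inequality proves the claims on $\cS_1$. Since $r\gamma^2\ge1$, the second inequality together with \eqref{eq:norms} and \eqref{eq:probe} gives $\E X^2\le20r\gamma^2$. By Chebyshev's inequality, an average at level $i$ is within $\alpha_i$ of $\langle\x,\thh\rangle$ with probability at least $3/4$. By Hoeffding's inequality, a median fails with probability at most $e^{-2\iota}$. There are $NI\le N^2$ medians. If none fails, the gap of $\bm b_i$ for $i\ge1$ is at most $2\alpha_i+2\gamma\le6\alpha_i$, because $\gamma/2<\alpha_I\le\gamma$. The gap of $\bm b_0$ is at most $2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:cluster}]
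At most $3NT$ designs are requested by round $T$. So the probability that a design or Lemma~\ref{lem:screen} fails is at most $7N^2Te^{-2\iota}\le\delta/(2T)$. This event adds at most $1$ to the expected regret. Outside it, the elimination routine agrees with the process of Lemma~\ref{lem:elim}.

The first claim of Theorem~\ref{thm:cluster} is now Lemma~\ref{lem:elim} with $\Delta=2$. For the second, note that $D\le lK$, $H=\tO(lK)$ and $W\le Nl+Kl^{5/2}\le lKB$. The regret is also at most $2T$, and $\min\{T,lK\}\le\sqrt{lKT}$.

We turn to Theorem~\ref{thm:main}. Lines 1 and 2 of Screen take $\tO(r\kappa+r^2/B)$ rounds. Level $i$ takes $\tO(1+Nr\gamma^2/(B\alpha_i^2))$ rounds, during which $\bm b_{i-1}$ has gap at most $12\alpha_i$. All levels together cost $\tO(1+Nr\gamma/B)$. The exact pass takes $O(1+Nr/B)$ rounds at gap at most $6\gamma$. Apply Lemma~\ref{lem:elim} with $\Delta=4\gamma$, $D=r$ and $W=r(N+r^{3/2})$. Since $r^2\le\gamma r^{5/2}$, the total is at most
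\begin{equation}\label{eq:gamma}
CR\sqrt{HT}+\tO\big(r\kappa+\gamma r(N+r^{3/2})/B\big).
\end{equation}
If $\kappa^{3/2}\ge(N+r^{3/2})/B$, the second term is $\tO(r\kappa)$ and we are done.

Otherwise $\kappa=r$, and the second term is $\tO(r^2+N\sqrt r/B)$. This is the claim when $T\ge Nr/B$. When $T<Nr/B$, we bound the regret directly. As $r\gamma^2=1$, level $i$ costs at most
\[
12\alpha_i\min\big\{T,\tO\big(1+N/(B\alpha_i^2)\big)\big\}=\tO\big(1+\sqrt{NT/B}\big).
\]
Every arm pulled after level $I$ has gap at most $6/\sqrt r$, and $6T/\sqrt r\le6\sqrt{NT/B}$.
\end{proof}

\subsection{Optimality of the Trade-off}
In this subsection the noise is standard Gaussian. An \emph{arm-wise learner} receives for free a design for $\cA$, specified with the instance, and the vectors in its support. Its warm-up writes one record per arm, consisting of at most $2^\nu$ words of $\nu$ bits. Record $i$ may be any function of $i$, $\x^i$, the free information and a shared random seed. In each round the learner reads at most $B$ words. It has no other access to the arms, but its memory and computation are unlimited. This model allows raw features, random projections and arbitrary quantization of each arm. It excludes indexes built jointly from many arms.

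\begin{theorem}\label{thm:lower}
Let $N\ge2d$ and $d\ge32\ln(8N)$. For every arm-wise learner and every $T$, some instance has
\[
\E\,Regret(T)\ge c\min\left\{T,\ \sqrt{\frac{NT}{B\nu}},\ \frac N{B\nu}\sqrt{\frac d{\ln N}}\right\}.
\]
\end{theorem}

We use the following consequence of inequality (10) of \citet{HLPS}. Alice and Bob hold uniform sign vectors whose coordinate pairs are independent and have correlation $\rho$. They interactively exchange $k$ bits. Let $P^\rho$ be the joint law of Alice's vector and the transcript. Then
\begin{equation}\label{eq:hlps}
\mathrm{KL}(P^\rho\|P^0)\le\rho^2k.
\end{equation}

\begin{proof}
Put $n=N-d\ge N/2$, $g=n/(8000B\nu)$ and $\rho_0^2=32\ln(8N)/d\le1$. It suffices to prove the bound $c\min\{T,\sqrt{gT},g/\rho_0\}$. If $g<\rho_0^2$, this is at most $c$. In that case, take standard basis vectors as arms; the first round costs at least $1/2$ for one of $\ths=\bm e_1,\bm e_2$. Otherwise set
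\[
T_0=\min\{T,\lfloor g/\rho_0^2\rfloor\},\qquad\rho^2=\min\{1,g/T_0\}\ge\rho_0^2,\qquad q=8BT_0/n .
\]
Note that $\rho^2q\nu\le10^{-3}$.

\emph{The instances.} The arms are $\bm e_1,\dots,\bm e_d$ and $n$ independent uniform vectors in $\{\pm d^{-1/2}\}^d$. The design has weight $1$ on each $\bm e_i$, so it reveals nothing about the random arms. Let $i^*$ be the index of a uniformly chosen random arm. The parameter is uniform in $\{\pm d^{-1/2}\}^d$. Under $\PP_0$ it is independent of everything else. Under $\PP_\rho$ it is obtained from $\x^{i^*}$ by flipping each sign independently with probability $(1-\rho)/2$.

Let $\mathcal E$ be the event that, within $T_0$ rounds, the learner requests more than $q$ words of record $i^*$ or more than $8T_0/n$ pulls of arm $i^*$. Under $\PP_0$ the index $i^*$ is independent of the run. Markov's inequality gives $\PP_0(\mathcal E)\le1/4$.

\emph{Removing the rewards of arm $i^*$.} Stop the run at the request that triggers $\mathcal E$, before answering it. Modify the stopped run by answering pulls of $i^*$ with pure noise. There are at most $q$ such pulls, and $\E\mu(\x^{i^*})^2\le\rho^2+1/d\le2\rho^2$ under either law. Conditioning on the instance, we see that the divergence between the original and modified runs is at most $q\rho^2\le10^{-3}$. By Pinsker's inequality, the probability of $\mathcal E$ changes by at most $0.023$ under either law.

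\emph{A protocol.} Give $\ths$ to Alice and $\x^{i^*}$ to Bob. Fix $i^*$, the other arms, the noise and the learner's randomness, all of which are independent of this pair. Alice can simulate the modified run. For each request to record $i^*$, she sends a $\nu$-bit address and Bob returns a $\nu$-bit word. They exchange at most $2\nu q$ bits, and Alice learns whether $\mathcal E$ occurs. By \eqref{eq:hlps} and Pinsker's inequality, its probabilities under the two laws differ by at most $0.032$. Averaging over the fixed variables,
\[
\PP_\rho(\mathcal E)\le1/4+2(0.023)+0.032<3/8.
\]

\emph{The regret.} Under $\PP_\rho$, Hoeffding's inequality shows that $\mu(\x^{i^*})\ge3\rho/4$ and all other means are at most $\rho/4$, except with probability $Ne^{-d\rho^2/32}\le1/8$. Outside $\mathcal E$, arm $i^*$ is pulled at most $8T_0/n\le T_0/4$ times in the first $T_0$ rounds. The expected regret is therefore at least $\frac12\cdot\frac{3T_0}4\cdot\frac\rho2$. If $T_0=T$, then $\rho T_0=\min\{T,\sqrt{gT}\}$. Otherwise $\rho T_0\ge g/(2\rho_0)$.
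\end{proof}

Next we check that the leading term of Theorem~\ref{thm:main} is necessary under our norm constraints. We do not claim this rate as new; compare \citet{Ito}. The proof uses the vectors of \citet{DeVore} in a standard product construction.

\begin{proposition}\label{prop:stat}
For $N\ge d\ge2$ there is a set of at most $N$ unit vectors in $\mathbb{R}^d$ on which every learner, with any budget, has worst-case expected regret at least $c\min\{T,\sqrt{dT\Lambda(N,d)}\}$.
\end{proposition}
\begin{proof}
For $d<4096$, use the two-armed bound $c\sqrt T$ \citep{LS}. Otherwise let $p_0\ge16$ be the largest power of two with $16p_0^2\le d$, so that $p_0^2>d/64$. If $N<p_0^3$, take $p=p_0$, $m=1$ and $n=N$. If not, let $p\ge16$ be the smallest power of two with $3(p_0/p)^2\ln p\le\ln N$, and take $m=(p_0/p)^2$ and $n=p^3$.

Put $b=p^2$. In both cases $mb=p_0^2$, $16b\le n\le p^3$ and $n^m\le N$. Moreover $m\ln(n/b)\ge c\Lambda(N,d)$. This is immediate in the first case. In the second, either $p=16$ and $m\ge cd$, or minimality of $p$ gives $12m\ln p>\ln N$. Hence $Q:=m^2b\ln(n/b)\ge cd\Lambda(N,d)$.

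Take $n$ distinct polynomials of degree at most two over the field with $p$ elements. The normalized indicators $\bm v_1,\dots,\bm v_n\in\mathbb{R}^b$ of their graphs have pairwise inner products in $[0,2/p]$. The arms are all concatenations $m^{-1/2}(\bm v_{a_1},\dots,\bm v_{a_m})$. For $T\ge Q$, take
\[
\ths=\eps\sqrt m\,(\bm v_{j_1},\dots,\bm v_{j_m}),\qquad\eps^2=b\ln(n/b)/(12T),
\]
with independent uniform $j_h$. Then $\|\ths\|\le1$, and each block with $a_h\ne j_h$ adds at least $7\eps/8$ to the gap.

Fix a block $h$ and the other indices. Let $\PP_j$ be the law with $j_h=j$, and $\PP_0$ the law with block $h$ of $\ths$ set to zero. Let $\mathcal E_j$ be the event that $a_h=j$ in at least $\lceil T/b\rceil$ rounds. At most $b$ of these events occur, so $\PP_0(\mathcal E_j)$ has average at most $b/n$. For the run stopped when $\mathcal E_j$ occurs,
\[
\mathrm{KL}(\PP_j\|\PP_0)\le\tfrac12\eps^2\big(\lceil T/b\rceil+4T/b\big)\le\tfrac14\ln(n/b).
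\]
Let $\bar p$ be the average of $\PP_j(\mathcal E_j)$. Data processing and convexity give $\bar p\ln(n/b)-\ln2\le\frac14\ln(n/b)$, so $\bar p\le1/2$. Each block thus costs at least $7\eps T/32$, and the total is at least $c\sqrt{QT}$.

For $T<Q$, restart the learner every $T$ rounds until round $\lceil Q\rceil$. The bound at that horizon forces regret at least $cT$ per run.
\end{proof}

\textbf{The Bounds Match.} BCE works with any given design, and it becomes arm-wise after rounding. For each arm outside the support, store a vector $\tilde{\z}$ within distance $T^{-2}$ of $(1-T^{-2})\z$, using $\nu=O(\log(NT))$ bits per coordinate. Then $\tilde{\x}=\F^{-1}\tilde{\z}$ satisfies $\|\tilde{\x}\|\le1$, $\|\tilde{\x}\|_{\V^{-1}}\le2$ and $\|\tilde{\x}-\x\|\le2T^{-2}$. So the rounded arms form a valid instance with the same design. By Pinsker's inequality, the runs with true and rounded means are within total variation $T^{-3/2}$. Their expected regrets therefore differ by $O(1)$.

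If $T\ge d^3$, then $r\kappa\le\sqrt{dT}$. For such $T$, this word length, and $N,d$ as in Theorem~\ref{thm:lower}, the minimax regret of arm-wise learners is
\[
\widetilde\Theta\left(\min\left\{T,\ \sqrt{dT}+\min\Big\{\sqrt{NT/B},\ N\sqrt d/B\Big\}\right\}\right).
\]
In particular, a budget $B\ge N/\sqrt T$ gives regret $\tO(\sqrt{dT})$. A budget smaller by a factor $\lambda\ge1$ forces regret $\widetilde\Omega(\min\{T,\sqrt{\lambda dT}\})$.

\subsection{Computation Analysis}\label{sec:comp}
In the warm-up, Gram--Schmidt costs $O(Ndr)$. The design, the Cholesky factor $\F$ and the vectors $\z$ cost $\tO(Nr^2)$. Within the same bound we precompute the linear map from the $O(r\iota)$ reward sums of Screen to $\bm\psi$. Since $r\le lK$, the total is at most the $O(NKld)$ warm-up bound of CBL, up to logarithms. Theorem~\ref{thm:cluster} needs only the cluster coordinates that CBL already computes.

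In Screen, computing $\bm\psi$ costs $\tO(r^2)$. A probe costs $O(\log(2r))$ by binary search in the prefix sums of $\psi_q^2$. Level $i$ therefore costs $\tO(Nr\gamma^2/\alpha_i^2)$, and the exact pass costs $O(Nr)$.

In a phase of Eliminate, the designs cost $\tO(W)$ by Lemma~\ref{lem:design}. Each has $\tO(r_k)$ support points, so by (F1) its normal equations are formed and solved in $\tO(r_k^{5/2})$ operations. The predictions cost $O(n_kr_k)$ per cluster, and all sorting costs $\tO(N)$. A phase thus consists of $O(\log(2N))$ tasks of total size $\tO(W)$, which gives $\tO(1+W/B)$ waiting rounds. Every other round costs $O(1)$. The budget holds in every execution, including those in which a randomized step fails.

Fast matrix multiplication affects only the additive term. With cubic-time linear algebra, replace $r^{3/2}$ by $r^2$ in $\kappa$ and in \eqref{eq:gamma}. Theorem~\ref{thm:main} then holds with an extra $\tO(r^{5/2}/B)$.

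\section{Conclusion}
For a fixed finite arm set, a limit on per-round computation need not change the minimax leading term of the regret. BCE pays at most an additive $\tO(N\sqrt r/B+r^2)$, and its dependence on $N$ and $B$ is optimal for arm-wise learners when $T\ge d^3$.

Some questions remain open. We do not know whether the term $r\kappa$ is necessary at shorter horizons. Our lower bound does not cover joint indexes such as hash tables or cluster bases. BCE also uses the horizon and, like CBL, needs the arm set in advance.

\section{Use of AI Tools}
This paper, including its proofs, was produced by an AI system.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{OFUL} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Auer and Ortner(2010)]{AO} P.~Auer and R.~Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. \emph{Period. Math. Hungar.}, 61, 2010.
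\bibitem[Chen et~al.(2020)]{CBSCFD} C.~Chen et~al. Efficient and robust high-dimensional linear contextual bandits. \emph{IJCAI}, 2020.
\bibitem[Clarkson et~al.(2012)]{CHW} K.~Clarkson, E.~Hazan, and D.~Woodruff. Sublinear optimization for machine learning. \emph{J. ACM}, 59, 2012.
\bibitem[Cohen et~al.(2015)]{CLMMPS} M.~Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem[Cohen et~al.(2019)]{CCLY} M.~Cohen, B.~Cousins, Y.~T. Lee, and X.~Yang. A near-optimal algorithm for approximating the John ellipsoid. \emph{COLT}, 2019.
\bibitem[Coppersmith and Winograd(1990)]{CW} D.~Coppersmith and S.~Winograd. Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.}, 9, 1990.
\bibitem[DeVore(2007)]{DeVore} R.~DeVore. Deterministic constructions of compressed sensing matrices. \emph{J. Complexity}, 23, 2007.
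\bibitem[Even-Dar et~al.(2006)]{EMM} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.
\bibitem[Gopalan(2026)]{Gopalan} A.~Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
\bibitem[Hadar et~al.(2019)]{HLPS} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz. Communication complexity of estimating correlations. \emph{STOC}, 2019. Numbering as in arXiv:1901.09100.
\bibitem[Ibarra et~al.(1982)]{IMH} O.~Ibarra, S.~Moran, and R.~Hui. A generalization of the fast LUP matrix decomposition algorithm and applications. \emph{J. Algorithms}, 3, 1982.
\bibitem[Ito(2024)]{Ito} S.~Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. \emph{NeurIPS}, 2024.
\bibitem[Jun et~al.(2017)]{Jun} K.-S. Jun, A.~Bhargava, R.~Nowak, and R.~Willett. Scalable generalized linear bandits: Online computation and hashing. \emph{NeurIPS}, 2017.
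\bibitem[Kuzborskij et~al.(2019)]{SOFUL} I.~Kuzborskij, L.~Cella, and N.~Cesa-Bianchi. Efficient linear bandits through matrix sketching. \emph{AISTATS}, 2019.
\bibitem[Lattimore and Szepesv\'ari(2020)]{LS} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Tong et~al.(2026)]{Tong} B.~Tong, D.~Korovaitceva, M.~Sheshukova, S.~Samsonov, and J.~Komiyama. Accelerating linear bandits with persistent candidate sets. arXiv:2610.13407.
\bibitem[Tropp(2012)]{Tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Wang(2026)]{Wang} K.~Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457.
\bibitem[Wen et~al.(2024)]{DBS} D.~Wen et~al. Matrix sketching in bandits: Current pitfalls and new framework. arXiv preprint, 2024.
\bibitem[Yang et~al.(2022)]{Yang22} S.~Yang, T.~Ren, S.~Shakkottai, E.~Price, I.~Dhillon, and S.~Sanghavi. Linear bandit algorithms with sublinear time complexity. \emph{ICML}, 2022.
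\bibitem[Yang et~al.(2026)]{CBL} H.~Yang, H.~Xie, and D.~Lian. Coordinate basis linear bandits with sublinear regret over low-rank clusters. arXiv:2611.25424.
\bibitem[Yu and Oh(2025)]{YuOh} S.~Yu and M.~Oh. Optimal and practical batched linear bandit algorithm. \emph{ICML}, 2025.
\end{thebibliography}

\end{document}
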